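\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ut}{{\underline t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Volatility of volatility estimation in high dimension:\\
the minimax rate and a feasible central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integrated volatility of volatility of $d$ assets, defined as the quadratic variation of their spot covariance matrix in the Frobenius norm. The data are $n$ synchronous, equally spaced, noise-free returns of a continuous martingale whose coefficients satisfy moment and $1/2$-H\"older bounds. We show that the minimax error is of order
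$$n^{-1/4}+\min\{1,\sqrt{r/n}\},$$
uniformly in $d\ge2$, where $r\le d$ is the number of price shocks to which the covariance matrix may react. The number of assets does not enter. Thus, if $r=O(\sqrt n)$, the univariate rate $n^{1/4}$ is attained even when $d$ is so large that neither the spot nor the integrated covariance matrix can be estimated consistently. If all shocks may feed back, this rate is lost when $d/\sqrt n\to\infty$, and uniform consistency is lost when $d$ is of order $n$. For $r\le n$ the bound is attained by an explicit estimator that needs neither a bias correction nor the knowledge of $r$. For $r=o(\sqrt n)$, if the asymptotic variance has a positive limit, this estimator satisfies a feasible central limit theorem with no restriction on the growth of $d$.
\end{abstract}

\noindent{\bf Keywords:} volatility of volatility, high-dimensional covariance, feedback, minimax rate, central limit theorem.

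\noindent{\bf JEL Classification:} C14, C58.

\section{Introduction}

The volatility of volatility measures how fast risk changes. For a large cross-section of assets, risk is described by a covariance matrix, and the corresponding quantity is the quadratic variation of that matrix. Its estimation raises a difficulty that is absent for a single asset. The covariance process is latent and, when there are many assets, its path cannot be recovered from the returns.

For one asset the theory is well developed. Estimators based on increments of estimated spot variances are studied in \cite{BNV,Vetter,ASJ}, and the last two references give central limit theorems at the rate $n^{1/4}$. Noise and jumps are treated in \cite{LLZ}. The optimality of $n^{1/4}$ goes back to \cite{Hoffmann}, and \cite{Liu} has recently found the minimax rates under infinite-variation jumps. Quadratic covariations of a fixed number of spot processes are estimated in \cite{KT,SMZ}. We are not aware of a rate, a lower bound or a limit theorem for the volatility of volatility of a covariance matrix of growing dimension.

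The starting point of this paper is the work of Toscano, Livieri, Mancino and Marmi \cite{TLMM} on the Fourier estimator of \cite{SCM}. They stress that this estimator is computed without first estimating the spot volatility. For one asset this is a matter of numerical performance, since the spot volatility can be estimated anyway. It suggests, however, a more basic question. Can the volatility of volatility be estimated when the spot volatility \emph{cannot}?

We answer this question for continuous martingales observed without noise on a regular grid, under moment and $1/2$-H\"older bounds on the coefficients. The answer depends on a single number, the \emph{feedback dimension} $r$. It counts the Brownian price shocks on which the covariance matrix may depend. For $d\ge2$ and $0\le r\le d$, the minimax error is of order
\begin{equation}\label{rate}
\varepsilon_{n,r}:=n^{-1/4}+\min\{1,\sqrt{r/n}\},
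\end{equation}
with constants that do not depend on $d$. Suppose, for example, that the covariance matrix reacts only to a few common factors. Then its volatility of volatility is estimated at the univariate rate for any number of assets, with no sparsity or low-rank condition on the matrix. This includes $d\ge4n$, where even the integrated covariance cannot be estimated. If instead $r=d$, the worst-case error deteriorates beyond $d\asymp\sqrt n$ and is of order one at $d\asymp n$. Feedback, which does not affect the worst-case rate in fixed dimension, is thus the only source of a curse of dimensionality in this class. We also prove a feasible central limit theorem for $r=o(\sqrt n)$ and arbitrary $d$, along sequences of models whose asymptotic variances have a positive limit.

The estimator combines two known devices. One is the first-order autocovariance correction of \cite{Zhou}, applied here to local realized covariances. The other is the use of inner products of \emph{distinct} observations, as in high-dimensional covariance tests \cite{LiChen}. Limiting the leverage effect to a subset of the Brownian coordinates is an idea of \cite{ZL}, where it is a sufficient condition for results on the spectrum of the realized covariance. Our lower bound shows that, for the volatility of volatility, the cost of these coordinates is real. To prove it, we pull a large matrix of betas towards its own Kalman filter, and add just enough noise to preserve the law of the filtering error. The returns barely notice the change, while the quadratic variation increases in proportion to the mean square filtering error. That different state processes can share one filter is a classical theme of stochastic realization theory \cite{LP}. A hidden mean-reverting perturbation is also used in \cite{Liu}, where it is concealed by price jumps.

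Section \ref{def} gives the assumptions and the estimator. Section \ref{minimax} states the minimax rate, Section \ref{clt} the central limit theorems, and Section \ref{concl} concludes. Appendix A contains the proofs and Appendix B two auxiliary lemmas.

\section{Volatility of volatility estimator: definition and assumptions}\label{def}

For matrices, and for linear maps between Euclidean spaces, we write $\ip AB=\tr(A^\top B)$ and $\|A\|=\ip AA^{1/2}$. The Schatten $4$-norm is $\|A\|_{(4)}=\|AA^\top\|^{1/2}$, so that $\|A\|_\op\le\|A\|_{(4)}\le\|A\|$. We make the following assumptions.

\medskip
(A.I) The $\mathbb R^d$-valued log-price $p$ and its spot covariance $v:=\sigma\sigma^\top$ satisfy on $[0,1]$
$$
dp_t=\sigma_t\,dW_t,\qquad dv_t=\beta_t\,dt+\sum_l\gamma_t^l\,dZ_t^l .
$$
Here $W=(W',W'')$ and $Z$ are standard Brownian motions of arbitrary finite dimensions, and $W'$ consists of the first $r$ coordinates of $Z$. The matrices $\beta_t,\gamma^l_t$ are symmetric, and $\|\gamma_t\|^2:=\sum_l\|\gamma^l_t\|^2$.

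(A.II) There is a filtration $(\G_t)$ in which $Z$ is a Brownian motion and $\sigma,\beta,\gamma$ are continuous and adapted. The process $W''$ is independent of $\G_1$. We write $\F_t$ for the $\sigma$-field generated by $\G_t$ and $(W''_s)_{s\le t}$.

(A.III) For all $0\le s\le t\le1$,
$$
\big\|\,\|\sigma_t\|_{(4)}+\|\beta_t\|+\|\gamma_t\|\,\big\|_{L^{16}}\le K,
$$
$$
\big\|\,\|\sigma_t-\sigma_s\|_{(4)}+\|\beta_t-\beta_s\|+\|\gamma_t-\gamma_s\|\,\big\|_{L^{16}}\le K\sqrt{t-s}.
$$

Let $\mathcal P(d,r,K)$ be the class of these models. The target is
$$
V:=\int_0^1\|\gamma_t\|^2dt=\sum_{a,b=1}^d[v^{ab},v^{ab}]_1 .
$$
Assumption (A.II) allows any adapted dependence of the coefficients on $W'$, including the usual leverage effect. It is no restriction when $W'=W$. The increments in (A.III) are those of It\^o semimartingales whose coefficients have bounded moments in the stated norms.

\begin{Remark}\rm
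Multiplying $p$ by $\lambda$ multiplies $V$, and the estimator below, by $\lambda^4$. So (A.III) includes a choice of units. If the eigenvalues of $v$ are of order one, it is meant for $d^{-1/4}p$. If there are pervasive factors, it is meant for $d^{-1/2}p$. The trace of $v$ is not assumed bounded: under (A.III) it can be of order $\sqrt d$.
\end{Remark}

We observe $p$ at the times $t_i=i/n$, and put $\Delta_ip:=p_{t_i}-p_{t_{i-1}}$. Fix $\kappa>0$, and let $k:=\lceil\kappa\sqrt n\rceil$, $h:=k/n$ and $J:=\lfloor n/k\rfloor$. Define
$$
S_j:=\frac1h\sum_{i=(j-1)k+1}^{jk}\Delta_ip\,(\Delta_ip)^\top,\qquad
\xi_j:=\ip{S_{j+3}-S_j}{S_{j+2}-S_{j+1}},
$$
and
\begin{equation}\label{est}
\widehat V_n:=\sum_{j=1}^{J-3}\xi_j .
\end{equation}
The matrices $S_j$ need not be close to $v$. Their squared error is typically of order $(\tr v)^2/k$, which is unbounded over the class. Nor do they have to be formed, since (\ref{est}) is a weighted sum of the numbers $(\Delta_ip\cdot\Delta_{i'}p)^2$.

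Like the Fourier estimator in \cite{TLMM}, (\ref{est}) is therefore a quartic form in the returns. Its weights vanish for $i=i'$, so no quarticity correction is needed. They are also not periodic, so no condition such as $v_0=v_1$ is needed.

\section{The minimax rate}\label{minimax}

\begin{Theorem}\label{upper}
Suppose that (A.I)--(A.III) hold. There is a constant $C$, depending only on $K$ and $\kappa$, such that for all $n,d\ge1$ and $0\le r\le n$,
$$
\|\widehat V_n-V\|_{L^2}\le C\big(n^{-1/4}+\sqrt{r/n}\big).
$$
\end{Theorem}

\begin{Theorem}\label{lower}
For every $K>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $d\ge2$ and $0\le r\le d$,
$$
\inf_T\ \sup_{P\in\mathcal P(d,r,K)}P\big(|T-V|\ge c\,\varepsilon_{n,r}\big)\ge\frac14,
$$
where $T$ ranges over all measurable functions of the observations. Consequently,
$$
\inf_T\ \sup_{P\in\mathcal P(d,r,K)}\|T-V\|_{L^2(P)}\asymp\varepsilon_{n,r},
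$$
with constants depending only on $K$.
\end{Theorem}

The second assertion uses Theorem \ref{upper} for $r\le n$ and the estimator $T=0$ for $r>n$. Uniformly over the class, the rate $n^{1/4}$ is attainable if and only if $r=O(\sqrt n)$, and consistency is possible if and only if $r=o(n)$. The next result shows that Theorem \ref{upper} covers cases in which no pre-estimation can succeed.

\begin{Proposition}\label{spot}
For every $K>0$ there is $c>0$ with the following property. If $d\ge4n$, then $\mathcal P(d,0,K)$ contains a model in which $V\ge c$ and, for every matrix-valued estimator $T$,
$$
P(\|T-v_1\|\ge c)\ge\frac12,\qquad P\Big(\Big\|T-\int_0^1v_t\,dt\Big\|\ge c\Big)\ge\frac12 .
$$
\end{Proposition}

\begin{Remark}\rm
The models used for Theorem \ref{lower} satisfy $[p,v]\equiv0$. The obstruction therefore does not require an instantaneous leverage effect: it comes from the reaction of the coefficients of $v$ to past products of returns. The bound is a worst-case statement. Particular models with large $r$ may be easier.
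\end{Remark}

\begin{Remark}\rm
A price drift can be added by a change of measure. Let $P'$ have relative entropy at most $H$ with respect to some $P\in\mathcal P(d,r,K)$, with $r\le n$. This covers Girsanov drifts $\sigma\theta$ with $\E'\int_0^1|\theta_t|^2dt\le2H$, that is, a bounded market price of risk. The entropy inequality $P'(A)\le(H+\log2)/\log(1+1/P(A))$ and Theorem \ref{upper} give $\widehat V_n-V=O_{P'}(\varepsilon_{n,r})$, uniformly in $d$.
\end{Remark}

\section{Central Limit Theorems}\label{clt}

We now let the model depend on $n$. For each model define
\begin{equation}\label{Lambda}
\Lambda_n(t):=\frac{44\kappa}{9}\sum_{l,l'}\ip{\gamma^l_t}{\gamma^{l'}_t}^2
+\frac{32}{3\kappa}\sum_l\tr(\gamma^l_tv_t\gamma^l_tv_t)
+\frac{16}{\kappa^3}\big((\tr v_t^2)^2+\tr v_t^4\big).
\end{equation}
Stable convergence requires a common probability space and a limiting variance.

\medskip
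(A.IV) The $n$-th model belongs to $\mathcal P(d_n,r_n,K)$. All models are defined on one filtered space $(\Omega,\HH,(\HH_t),P)$, with $\F_t\subset\HH_t$. The coordinates of $Z$ and $W''$ are taken from one sequence of independent $(\HH_t)$-Brownian motions. There is an adapted process $\Lambda$ such that $\int_0^t\Lambda_n(s)ds\to\int_0^t\Lambda(s)ds$ in probability for every $t$.
\medskip

For a fixed model this holds automatically. No condition is placed on the growth of $d_n$.

\begin{Theorem}\label{CLT}
Suppose that (A.IV) holds and $r_n=o(\sqrt n)$. Then, stably in law,
$$
n^{1/4}(\widehat V_n-V)\to\mathcal N\Big(0,\int_0^1\Lambda(t)dt\Big).
$$
\end{Theorem}

The variance cannot in general be estimated by inserting estimates of $v$ and $\gamma$ into (\ref{Lambda}). We use instead the autocovariances of the scalar sequence $(\xi_j)$:
$$
\widehat\Lambda_n:=\sqrt n\sum_{j=1}^{J-7}\xi_j\big(\xi_j+2\xi_{j+1}+2\xi_{j+2}+2\xi_{j+3}-7\xi_{j+4}\big).
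$$

\begin{Proposition}\label{avar}
Under the conditions of Theorem \ref{CLT}, $\widehat\Lambda_n\to\int_0^1\Lambda(t)dt$ in probability.
\end{Proposition}

\begin{Theorem}\label{feasible}
Suppose that (A.IV) holds, $r_n=o(\sqrt n)$ and $\int_0^1\Lambda(t)dt>0$ a.s. Then, stably in law,
$$
n^{1/4}\,\frac{\widehat V_n-V}{|\widehat\Lambda_n|^{1/2}}\to\mathcal N(0,1).
$$
\end{Theorem}

By Theorem \ref{lower}, no estimator has the rate $n^{1/4}$ uniformly over the class when $r_n\le d_n$ and $r_n/\sqrt n\to\infty$. We do not claim that the variance (\ref{Lambda}) is the smallest possible.

\section{Conclusions}\label{concl}

Under (A.I)--(A.III), the difficulty of estimating the volatility of volatility is governed by the number of price shocks that feed back into the covariance matrix. With at most of order $\sqrt n$ such shocks, the univariate rate holds in every dimension, including dimensions in which the covariance matrix cannot be estimated. Beyond that point, every estimator pays $\min\{1,\sqrt{r/n}\}$ in the worst case. Jumps, microstructure noise, asynchronous trading and finite-sample performance are not studied here.

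\section{Appendix A: proofs}

Up to Subsection \ref{sfeas}, the constants in $\lesssim$ depend only on $K$ and $\kappa$, and $r\le n$. We may assume $J\ge4$, since otherwise $n$ is bounded and Theorem \ref{upper} is trivial. Then $h\asymp1/k\asymp1/J\asymp n^{-1/2}$. The Burkholder--Davis--Gundy (BDG) inequalities are used for martingales with values in Euclidean spaces, where their constants do not depend on the dimension.

Let $\ut$ be the last observation time not exceeding $t$. Put $s_j:=(j-1)h$, and call $[s_j,s_{j+1}]$ the $j$-th block. For a matrix $U$ of the same format as $\sigma$, let $U^{(1)}$ consist of its first $r$ columns and $U^{(2)}$ of the others. Since $U^{(1)}$ has rank at most $r$,
\begin{equation}\label{rank}
\|U^{(1)}\|\le r^{1/4}\|U\|_{(4)} .
\end{equation}

\subsection{Preliminary decomposition}

For continuous $(\G_t)$-adapted processes $U,U'$ of this format, put
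\begin{equation}\label{e}
e_a(U,U'):=\frac1h\sum_{i=(a-1)k+1}^{ak}\Big[\Big(\int_{t_{i-1}}^{t_i}U\,dW\Big)\Big(\int_{t_{i-1}}^{t_i}U'\,dW\Big)^{\!\top}-\int_{t_{i-1}}^{t_i}UU'^\top dt\Big].
\end{equation}
With $e_a:=e_a(\sigma,\sigma)$ we have $S_a=h^{-1}\int_{s_a}^{s_{a+1}}v\,dt+e_a$.

Let $\psi_j$ be the tent function of height one on $[s_{j+1},s_{j+3}]$. Let $\phi_j$ be the trapezoid on $[s_j,s_{j+4}]$ that equals one on $[s_{j+1},s_{j+3}]$. Integration by parts gives
$$
\xi_j=\ip{G_j+e_{j+3}-e_j}{G'_j+e_{j+2}-e_{j+1}},\qquad G_j:=\int\phi_j\,dv,\quad G_j':=\int\psi_j\,dv .
$$
Thus $\xi_j$ is a signed sum of nine terms of three kinds:
\begin{equation}\label{kinds}
\ip{G_j}{G'_j},\qquad\ip{e_a}{G},\qquad\ip{e_a}{e_b}\quad(a<b).
\end{equation}
Here $G=\int\chi\,dv$ stands for $G_j$ or $G'_j$, and $0\le\chi\le1$.

Put $X_j:=\xi_j-\int\psi_j\|\gamma\|^2dt$. The sum $\sum_j\psi_j$ lies in $[0,1]$ and equals one outside a set of length $O(h)$. Hence
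\begin{equation}\label{edge}
\Big\|\widehat V_n-V-\sum_jX_j\Big\|_{L^2}\lesssim h .
\end{equation}
If $Y_j$ is $\F_{s_{j+4}}$-measurable, centering and splitting the indices modulo $4$ gives four martingales. Therefore
\begin{equation}\label{mod4}
\Big\|\sum_jY_j\Big\|_{L^2}\le2\Big(\sum_j\|Y_j\|_{L^2}^2\Big)^{1/2}+\sum_j\big\|\E[Y_j|\F_{s_j}]\big\|_{L^2}.
\end{equation}

Finally, for $s\le s_j$, the statistic \emph{frozen at $s$}, denoted by $\xi_j^\circ$, is obtained from $\xi_j$ by replacing $e_a$ and $G$ with
$$
e_a^\circ:=e_a(\sigma_s,\sigma_s),\qquad G^\circ:=\sum_l\gamma^l_s\int\chi\,dZ^l .
$$

\subsection{Step I. The bias}

We show that
\begin{equation}\label{bias}
\big\|\E[X_j|\F_{s_j}]\big\|_{L^2}\lesssim\sqrt{1+r}\,h^2 .
\end{equation}
The terms $\ip{e_a}{e_b}$ have conditional mean zero, because $a<b$.

Consider $\ip{G_j}{G'_j}$. Since $\phi_j\psi_j=\psi_j$, the product of the martingale parts has the same conditional mean as $\int\psi_j\|\gamma\|^2dt$. The product of the drifts is $O(h^2)$ in $L^2$. In the mixed products we may replace $\beta$ with $\beta-\beta_{s_j}$ without changing the conditional mean. They are then $O(h^{3/2}h^{1/2})$.

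Consider $\ip{e_a}{G}$. In the drift of $G$ we again subtract $\beta_{s_j}$. Lemma \ref{key}(i) then bounds this part by a multiple of $\sqrt{(1+r)/k}\,h^{3/2}\asymp\sqrt{1+r}\,h^2$. By the It\^o formula, the martingale part has the same conditional mean as
$$
\frac2h\int_{s_a}^{s_{a+1}}\chi_t\,\rho_t\cdot\ell_t\,dt,\qquad
\rho_t:=\int_\ut^t\sigma\,dW,\qquad\ell_t:=\sum_{l\le r}\gamma^l_t\sigma^l_t,
$$
where $\sigma^l$ is the $l$-th column of $\sigma$. The part of $\rho_t$ driven by $W''$ is centered given $\G_1\vee\F_\ut$, so it does not contribute. The remaining part $f_t$ is centered given $\F_\ut$, so we may replace $\ell_t$ with $\ell_t-\ell_\ut$. By (\ref{rank}), BDG and Cauchy--Schwarz, both $f_t$ and $\ell_t-\ell_\ut$ are $O(r^{1/4}n^{-1/2})$ in $L^4$. The contribution is $O(\sqrt r/n)$, and (\ref{bias}) follows.

\subsection{Step II. The freezing error}

Let $s\le s_j$ and $\tau:=s_{j+4}-s$. We show that
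\begin{equation}\label{freeze}
\|\xi_j-\xi_j^\circ\|_{L^2}\lesssim h\sqrt{(1+r)\tau}.
\end{equation}
By BDG, $G$ and $G^\circ$ are $O(\sqrt h)$ in $L^4$, and $G-G^\circ$ is $O(\sqrt{h\tau})$. This settles the first kind of term in (\ref{kinds}).

In the terminology of Lemma \ref{key}, $\sigma$ and $\sigma_s$ have size $O(1)$. On the four blocks involved, $\sigma-\sigma_s$ has size $O(\sqrt\tau)$, because $n^{-1/4}\lesssim\sqrt\tau$. Moreover,
$$
e_a-e_a^\circ=e_a(\sigma-\sigma_s,\sigma)+e_a(\sigma_s,\sigma-\sigma_s).
$$
For the second kind of term, write the difference as $\ip{e_a}{G-G^\circ}+\ip{e_a-e_a^\circ}{G^\circ}$. Both $G$ and $G^\circ$ are $\G_1$-measurable, so Lemma \ref{key}(i) gives the bound $\sqrt{(1+r)/k}\,\sqrt{h\tau}$.

For the third kind, the difference is a sum of four terms $\ip{e_a(U_1,U_2)}{e_b(U_3,U_4)}$. In each of them one argument is $\sigma-\sigma_s$ and the others are $\sigma$ or $\sigma_s$. Lemma \ref{key}(ii) gives the bound $\sqrt{(1+r)\tau}/k$. This proves (\ref{freeze}).

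\subsection{Step III. The variance of the frozen statistic}

We work conditionally on $\F_s$, and put $M_s:=(\|v_s\|^2+\|\gamma_s\|^2)^2$. The sequence $(\xi_j^\circ)$ is stationary and $3$-dependent, with mean $h\|\gamma_s\|^2$. On symmetric matrices define
$$
\Gamma A:=\sum_l\ip{\gamma_s^l}{A}\gamma^l_s,\qquad\mathcal CA:=2v_sAv_s .
$$
The $e_a^\circ$ are independent and centered, with covariance operator $\mathcal C/k$. Further,
$$
\tr\Gamma^2=\sum_{l,l'}\ip{\gamma_s^l}{\gamma_s^{l'}}^2,\quad
\tr(\Gamma\mathcal C)=2\sum_l\tr(\gamma_s^lv_s\gamma_s^lv_s),\quad
\tr\mathcal C^2=2\big((\tr v_s^2)^2+\tr v_s^4\big).
$$

Suppose that we replace the $e^\circ_a$ with Gaussian matrices having the same covariance, independent of each other and of $Z$. We claim that each $\E[\xi_j^\circ\xi_{j'}^\circ]$ changes by $O(\sqrt r\,h^3M_s)$.

To see this, apply Wick's formula \cite[Theorem 1.28]{Janson} to the product of two terms in (\ref{kinds}). Products of odd degree have mean zero. Each summand of $e_a^\circ$ contains two factors $\sigma_s\Delta_iW$. These cannot be paired with each other, because of the centering, nor with factors belonging to another sampling interval. Hence $\ip{G^\circ}{G'^\circ}\ip{e_a^\circ}{e_b^\circ}$ has mean zero. The mean of a product of two terms of the third kind depends only on $\mathcal C$, since the two blocks in each term are distinct.

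The only remaining difference arises in $\ip{e_a^\circ}{G^\circ}\ip{e_a^\circ}{G'^\circ}$, where $G^\circ,G'^\circ$ are any two of the frozen integrals. It comes from the pairings that join two copies of the $i$-th summand once, and join their other factors to $G^\circ$ and $G'^\circ$. Each such pairing is bounded by
$$
h^{-2}n^{-3}\|v_s\|_\op\Big(\sum_{l\le r}\|\gamma_s^l\|\,|\sigma_s^l|\Big)^2\le h^{-2}n^{-3}\sqrt r\,\|v_s\|^2\|\gamma_s\|^2 .
$$
Summing over the $k$ values of $i$ proves the claim.

After the replacement, $\xi_j^\circ=\ip{\nabla_j+\nabla_{j+1}+\nabla_{j+2}}{\nabla_{j+1}}$, where $\nabla_j$ is the frozen version of $S_{j+1}-S_j$. This is a centered stationary Gaussian sequence, whose only nonzero autocovariances are
$$
\mathcal R_0=\tfrac23h\Gamma+\tfrac2k\mathcal C,\qquad\mathcal R_{\pm1}=\tfrac16h\Gamma-\tfrac1k\mathcal C .
$$
The covariances of $(\xi_j^\circ)$ are then $O(h^2M_s)$, and their sum over all lags is
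$$
2\big(\|\mathcal R_0+2\mathcal R_1\|^2+2\|\mathcal R_0+\mathcal R_1\|^2+2\|\mathcal R_1\|^2\big)
=\frac{44}9h^2\tr\Gamma^2+\frac{16h}{3k}\tr(\Gamma\mathcal C)+\frac8{k^2}\tr\mathcal C^2 .
$$
For the original frozen sequence, the sum $\omega_s$ of all autocovariances therefore satisfies
\begin{equation}\label{omega}
\big|\sqrt n\,\omega_s/h-\Lambda_n(s)\big|\lesssim\sqrt{(1+r)/n}\,M_s .
\end{equation}
Since $\sqrt r\,h\lesssim1$, we also have $\E[(\xi_j^\circ)^2|\F_s]\lesssim h^2M_s$. For Gaussian polynomials of degree at most four, the $L^4$ norm is bounded by an absolute multiple of the $L^2$ norm \cite[Theorem 5.10]{Janson}. With (A.III), this gives
\begin{equation}\label{L4}
\|\xi_j^\circ\|_{L^4}\lesssim h .
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

Take $s=s_j$ in (\ref{freeze}) and (\ref{L4}). Then $\|X_j\|_{L^2}\lesssim h(1+\sqrt{(1+r)h})$. By (\ref{edge}), (\ref{mod4}) and (\ref{bias}),
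$$
\|\widehat V_n-V\|_{L^2}\lesssim h+\sqrt h\,\big(1+\sqrt{(1+r)h}\big)+\sqrt{1+r}\,h\lesssim n^{-1/4}+\sqrt{r/n}.
$$

\subsection{Proof of Theorem \ref{CLT}}

{\it Reduction to a martingale.} Since $r=o(\sqrt n)$, we can choose integers $g\to\infty$ with $g(1+r)h\to0$. Divide the indices $j$ into consecutive groups of $g$. Freeze the $q$-th group at $s(q):=(q-1)gh$, and put $X_j^\circ:=\xi_j^\circ-h\|\gamma_{s(q)}\|^2$. Then $\E[X_j^\circ|\F_{s_j}]=0$. By (\ref{freeze}) and (A.III), $\|X_j-X_j^\circ\|_{L^2}=o(h)$ uniformly in $j$. Hence (\ref{mod4}) and (\ref{bias}) give $\sum_j(X_j-X_j^\circ)=o(\sqrt h)$ in $L^2$.

Discard the last three indices of each group, and the final incomplete group. These are $o(J)$ indices, so by (\ref{mod4}) they contribute $o(\sqrt h)$. Let $\Theta_q$ be $n^{1/4}$ times the sum of the remaining $X_j^\circ$ in group $q$. Then
$$
n^{1/4}(\widehat V_n-V)=\sum_q\Theta_q+o_P(1),
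$$
where $\Theta_q$ is $\HH_{s(q+1)}$-measurable and centered given $\HH_{s(q)}$. Write $\E_q$ for conditional expectation given $\HH_{s(q)}$.

We use \cite[Theorem IX.7.28]{JS} with the zero reference martingale. It yields the asserted stable convergence if, for every $t$ and every bounded martingale $N$, in probability,
$$
\sum_q\E_q\Theta_q^2\to\int_0^t\Lambda(s)ds,\qquad\sum_q\E_q\Theta_q^4\to0,\qquad\sum_q\E_q\big[\Theta_q(N_{s(q+1)}-N_{s(q)})\big]\to0,
$$
where the sums run over $s(q+1)\le t$.

{\it Asymptotic variance.} Step III gives
$$
\E_q\Theta_q^2=gh\big(\Lambda_n(s(q))+o(1)M_{s(q)}\big),
$$
with a deterministic $o(1)$. The expression (\ref{Lambda}) comes from a multilinear form in $(v,\gamma)$ that is bounded in the Frobenius norms. Also $\|v_t-v_s\|\le(\|\sigma_t\|_{(4)}+\|\sigma_s\|_{(4)})\|\sigma_t-\sigma_s\|_{(4)}$. Thus $\E|\Lambda_n(t)-\Lambda_n(s)|\lesssim\sqrt{|t-s|}$, and the first condition follows from (A.IV). The moment inequality used for (\ref{L4}) gives $\E\Theta_q^4\lesssim(gh)^2$, which implies the second condition.

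{\it Orthogonality.} By Cauchy--Schwarz, the third sum has $L^1$ norm $O(\|N_1-N_0\|_{L^2})$. It is enough, therefore, to treat a total set of square-integrable martingales.

If $N$ is orthogonal to all the Brownian motions in (A.IV), the sum vanishes, because $\Theta_q$ is a stochastic integral with respect to them. It remains to consider $N_t=Y(\mathcal W_{t\wedge t''}-\mathcal W_{t\wedge t'})$, where $\mathcal W$ is one of these Brownian motions and $Y$ is bounded and $\HH_{t'}$-measurable. The groups containing $t'$ or $t''$ contribute $O(\sqrt{gh})$ in $L^1$. In a group inside $[t',t'']$, terms of even degree contribute zero. By Wick's formula, a term $\ip{e_a^\circ}{G^\circ}$ contributes at most
$$
\frac2n|Y|\,\|\sigma_{s(q)}\|_\op|\ell_{s(q)}|,
$$
before multiplication by $n^{1/4}$. By (\ref{rank}), the total is $O(n^{1/4}Jr^{1/4}/n)=O((r/n)^{1/4})$ in $L^1$. This tends to zero, which completes the proof.

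\subsection{Proofs of Proposition \ref{avar} and Theorem \ref{feasible}}\label{sfeas}

Use the same groups, now discarding the last seven indices of each. Since $\|\xi_j\|_{L^2}\lesssim h$ and $\|\xi_j-\xi_j^\circ\|_{L^2}=o(h)$, discarding and freezing change $\widehat\Lambda_n$ by $o(\sqrt nJh^2)=o(1)$ in $L^1$.

The coefficients $1,2,2,2,-7$ add up to zero, and the frozen sequence is $3$-dependent. Hence each frozen summand in group $q$ has conditional mean $\omega_{s(q)}$ given $\F_{s_j}$. By (\ref{L4}), its $L^2$ norm is $O(h^2)$. Splitting the indices modulo $8$ shows that the centered summands contribute $O(\sqrt{nJ}\,h^2)=o(1)$ in $L^2$. By (\ref{omega}), the conditional means contribute $\int_0^1\Lambda(t)dt+o_P(1)$. This proves the proposition. Together with the stable convergence in Theorem \ref{CLT}, it gives Theorem \ref{feasible}.

\subsection{Proof of Theorem \ref{lower}}

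From now on, constants are absolute. We write $X\prec a$ if $\|X\|_{L^q}\le C_qa$ for every $q<\infty$.

It suffices to construct models satisfying (A.III) with some absolute constant, since rescaling $p$ then places them in the class for any given $K$. The dimension can be raised to $d$ by appending independent Brownian motions with constant volatility $d^{-1/4}$. The number $r$ can be raised by adding shocks with zero loadings.

\subsubsection*{A family of models with moving betas}

Let $x,w$ be standard Brownian motions in $\mathbb R^m$, and let $\bar Z$ be an $m\times m$ matrix of standard Brownian motions, all independent. Consider
$$
p=m^{-1/4}(x,y),\qquad dy=B\,dx+dw,\qquad dB=D\,dt+d\bar Z\,Q^{1/2},
$$
where $B_0=D_0=0$, $Q_t$ is positive definite and $\tr Q_0\le2$. Then
$$
\sigma=m^{-1/4}\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad
v=m^{-1/2}\begin{pmatrix}I&B^\top\\B&I+BB^\top\end{pmatrix}.
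$$
The lower blocks of $\sqrt m\,\beta$ are $D$ and $DB^\top+BD^\top+(\tr Q)I$. For an increment $H$ of $\bar Z$, the lower blocks of $\sqrt m\,\gamma(H)$ are $HQ^{1/2}$ and $HQ^{1/2}B^\top+BQ^{1/2}H^\top$. Summing over the elementary matrices $H$ gives
\begin{equation}\label{gam}
\|\gamma\|^2=2\tr Q+2(1+1/m)\tr(BQB^\top).
\end{equation}
The map $H\mapsto HR$ has Frobenius norm $\sqrt m\,\|R\|$. These formulas therefore show that (A.III) holds whenever
\begin{equation}\label{suff}
\|B_t-B_s\|_\op+m^{-1/2}\|D_t-D_s\|+\|Q_t^{1/2}-Q_s^{1/2}\|\prec\sqrt{t-s}.
\end{equation}
The feedback dimension is at most $2m$. It is zero if $D=0$ and $Q$ is constant.

We give the statistician the whole path of $x$. The remaining data are $\sqrt n\,\Delta_iy$, $i\le n$. When we condition on $x$, integrals against $dx$ are computed by parts.

\subsubsection*{The bound $n^{-1/4}$}

Take $m=1$, $D=0$ and $Q=\theta\in\{\theta_0,\theta_1\}$, where $\theta_0=1$, $\theta_1=1+\epsilon n^{-1/4}$ and $0<\epsilon<1$. Divide the grid into at most $\sqrt n+1$ blocks of at most $\lceil\sqrt n\rceil$ steps. Reveal also the values of $B$ at the ends of the blocks.

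Given $x$ and these values, the returns in different blocks are independent and Gaussian. Their means do not depend on $\theta$. Their covariance in block $j$ is $I+\theta\Sigma_j$, where $\Sigma_j$ comes from a Brownian bridge and $\E\tr\Sigma_j\le\lceil\sqrt n\rceil^2/n\le4$. The Kullback--Leibler divergence between the two laws of the enlarged data is thus at most
$$
C(\theta_1-\theta_0)^2\sum_j(1+\E\tr\Sigma_j)\le C'\epsilon^2 .
$$
Fix $\epsilon$ so that their total variation distance is at most $1/4$.

Let $A$ be the left Riemann sum of $B^2$ over the blocks. It is a function of the enlarged data. The It\^o formula gives $\int_0^1B^2dt-A=O(n^{-1/2})$ in $L^2$. By (\ref{gam}), $V=\theta(2+4A)+O_P(n^{-1/2})$. The test that compares $T/(2+4A)$ with $(\theta_0+\theta_1)/2$ errs with probability at least $3/8$ under one of the models. Under that model, $P(|T-V|\ge\epsilon n^{-1/4}/2)\ge3/8-o(1)$.

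This proves the theorem when $\lfloor r/2\rfloor<\sqrt n$. For the remaining case, let
$$
\sqrt n\le m\le n/4,\qquad\alpha:=(nm)^{-1/2},\qquad\delta:=m\alpha=\sqrt{m/n}\le\tfrac12 .
$$
Note that $m\alpha^2=1/n$ and $\alpha\le1/m$. All estimates below are uniform in $m$. We construct two models whose values of $V$ differ by a multiple of $\delta$, and whose data are within total variation distance $C\delta$.

\subsubsection*{Model 0 and its Kalman filter}

In every construction below, the rows of $B$, together with the corresponding returns, are independent and identically distributed centered Gaussian objects given $x$. We describe one row, written as a vector $b\in\mathbb R^m$. From here on, $w$ denotes the corresponding scalar Brownian motion.

In Model 0, $b_t=z_t/\sqrt m$ for a standard Brownian motion $z$. Thus $D=0$, $Q=I/m$, and (\ref{suff}) holds, because an $m\times m$ standard Gaussian matrix has operator norm $\prec\sqrt m$. Put
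\begin{equation}\label{obs}
Y_i:=\sqrt n\Big(\int_{t_{i-1}}^{t_i}b\cdot dx+\Delta_iw\Big),\qquad O_i:=(Y_i,\ b_{t_i}+\eta_i),
\end{equation}
where the $\eta_i$ are independent $\mathcal N(0,I)$ vectors. The second component of $O_i$ is fictitious and serves to bound the filter.

Given $x$ and $O_1,\dots,O_i$, the law of $b_{t_i}$ is $\mathcal N(\mu_i,P_i)$, where $\mu_i=\mu_i(O_1,\dots,O_i)$ is linear. Both this linear map and $P_i$ depend only on the path of $x$ up to $t_i$, and $P_0=0$. Ignoring $Y_i$ shows that $P_i\preceq((P_{i-1}+\alpha^2I)^{-1}+I)^{-1}$. By induction,
\begin{equation}\label{P1}
0\preceq P_i\preceq\alpha I .
\end{equation}

Let $A_i:=P_{i-1}+\alpha^2I-P_i=\Cov(\mu_i-\mu_{i-1}|x)$, and put
$$
x_i:=\sqrt n\,\Delta_ix\sim\mathcal N(0,I),\qquad\bar x_i:=n^{3/2}\int_{t_{i-1}}^{t_i}(x_{t_i}-x_t)dt\sim\mathcal N(0,I/3).
$$
Given $x$ and the earlier observations, $O_i$ has covariance at least $I$. The covariances of $b_{t_i}$ with its two components are $P_{i-1}x_i+\alpha^2\bar x_i$ and $P_{i-1}+\alpha^2I$. Hence
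\begin{equation}\label{P2}
\tr A_i\le2|P_{i-1}x_i|^2+2\|P_{i-1}\|^2+2\alpha^4(|\bar x_i|^2+m)\prec1/n .
\end{equation}

On the other hand, $\sum_i\tr A_i=1-\tr P_n\ge1/2$. The martingale $\sum_i(|P_{i-1}x_i|^2-\|P_{i-1}\|^2)$ has variance at most $2nm\alpha^4=2\alpha^2$, and $\|P_i\|^2\le\alpha\tr P_i$. Summing (\ref{P2}) gives $1/2\le4\alpha\sum_{i<n}\tr P_i+O_P(\alpha)$. Since $1/(n\alpha)=\delta$,
\begin{equation}\label{P3}
\frac1n\sum_{i<n}\tr P_i\ge\delta\big(\tfrac18-o_P(1)\big).
\end{equation}

\subsubsection*{Refreshing the filtering error}

Given $x$, let $N_i\sim\mathcal N(0,(2/n-1/n^2)P_i)$, $0\le i<n$, be independent of each other and of $(z,w,\eta)$. Define recursively the left-continuous process
\begin{equation}\label{star}
b_t^*:=\frac{z_t}{\sqrt m}+\sum_{i:\,t_i<t}\Big(N_i-\frac{\zeta_i}n\Big),\qquad\zeta_i:=b^*_{t_i}-\mu_i^*,\qquad\mu_i^*:=\mu_i(O_1^*,\dots,O_i^*).
\end{equation}
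Here $Y_i^*$ and $O_i^*$ are given by (\ref{obs}) with $b^*$ in place of $b$. We claim that, given $x$,
\begin{equation}\label{same}
(O_1^*,\dots,O_i^*,b^*_{t_i})\ \text{ has the law of }\ (O_1,\dots,O_i,b_{t_i}).
\end{equation}
Suppose this holds for $i$. Then $\zeta_i\sim\mathcal N(0,P_i)$ is independent of $O_1^*,\dots,O_i^*$. So is $(1-1/n)\zeta_i+N_i$, and it has the same law as $\zeta_i$. Thus the jump at $t_i$ preserves the joint law of the state and the observations. The next state and observation are the same function of the current state and fresh noise as in Model 0. This proves (\ref{same}) by induction.

\subsubsection*{Model 1}

We now spread the jumps of $b^*$ over time. Let $\lambda_i$ be the tent function of height one on $[t_i,t_{i+2}]$, so that $\int\lambda_i=1/n$. Take two further independent Brownian motions $z^0,z^1$ in $\mathbb R^m$, defined on $[0,\infty)$, and set
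$$
N_i(t):=(2-1/n)^{1/2}P_i^{1/2}\int_0^t\sqrt{\lambda_i}\,dz^{\,i\bmod2},\qquad N_i:=N_i(t_{i+2}).
$$
Tents of equal parity do not overlap, so these $N_i$ have the joint law required in (\ref{star}). A row of Model 1 is
$$
\tilde b_t:=\frac{z_t}{\sqrt m}+\sum_{i<n}N_i(t)-\int_0^t\sum_{i<n}\lambda_{i+1}(s)\,\zeta_i\,ds .
$$
Use the filtration generated by all the Brownian motions, with $\eta_i$ revealed at $t_i$. The vector $\zeta_i$ is known at $t_{i+1}$, so $\tilde b$ is adapted. By L\'evy's characterization, the model belongs to the family above. Its coefficients are continuous: the row of $D_t$ is $-\sum_i\lambda_{i+1}(t)\zeta_i$, and
$$
Q_t=I/m+(2-1/n)\sum_{i<n}\lambda_i(t)P_i .
$$

We check the three terms in (\ref{suff}). By (\ref{P1}), the conditional covariance of $\tilde b_t-\tilde b_s$ is at most $C(t-s)I/m$. This gives the bound for $B$.

The processes $D$ and $Q$ are linear interpolations, so it suffices to bound their increments between grid points. For $i<j$,
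$$
\zeta_j-\zeta_i=\frac{z_{t_j}-z_{t_i}}{\sqrt m}+\sum_{l=i}^{j-1}\Big(N_l-\frac{\zeta_l}n\Big)-(\mu_j^*-\mu_i^*).
$$
By (\ref{same}), the last term has conditional second moment $\sum_{i<l\le j}\tr A_l$. Thus (\ref{P1}) and (\ref{P2}) give $\E[|\zeta_j-\zeta_i|^2|x]\prec t_j-t_i$. The equivalence of Gaussian moments gives the bound for $D$.

Finally, $P_j-P_i=(j-i)\alpha^2I-\sum_{i<l\le j}A_l$ has trace norm $\prec t_j-t_i$ and operator norm at most $\alpha$. Hence $\|P_j-P_i\|^2\prec\alpha(t_j-t_i)$. Since $Q\succeq I/m$,
$$
\|Q_t^{1/2}-Q_s^{1/2}\|\le\tfrac12\sqrt m\,\|Q_t-Q_s\|\prec\sqrt{\delta(t-s)} .
$$
So Model 1 satisfies (A.I)--(A.III), with feedback dimension $2m$.

We will also need the difference between $\tilde b$ and $b^*$. For $t\in(t_{i-1},t_i]$, with terms of negative index omitted,
\begin{equation}\label{diff}
\tilde b_t-b_t^*=\sum_{l=i-3}^{i-1}\zeta_l\int_t^\infty\lambda_{l+1}(s)\,ds-\sum_{l=i-2}^{i-1}\big(N_l-N_l(t)\big).
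\end{equation}

\subsubsection*{Separation of the targets}

In both models the rows of $B_t$ have conditional covariance at most $CI/m$. Hence $\Var(\|B_t\|^2/m\,|\,x)\le C/m^2$. In Model 0 the conditional mean of $\|B_t\|^2/m$ is $t$. In Model 1 it is $t+O(n^{-1/2})$. Indeed, $\E[|b^*_{t_i}|^2|x]=t_i$ by (\ref{same}), and $\E[|\tilde b_t-b^*_{t_i}|^2|x]\le C/n$ for $t\in(t_{i-1},t_i]$ by (\ref{diff}).

Now $1/m\le n^{-1/2}=o(\delta)$. From (\ref{gam}), $Q\succeq I/m$ and (\ref{P3}) we obtain
\begin{equation}\label{sep}
\begin{aligned}
\text{Model 0:}\quad&V=3+o_P(\delta),\\
\text{Model 1:}\quad&V\ge3+2\int_0^1\tr(Q_t-I/m)\,dt-o_P(\delta)\ge3+\frac\delta2-o_P(\delta).
\end{aligned}
\end{equation}

\subsubsection*{Distance between the observations}

Let $\tilde Y_i$ be the returns (\ref{obs}) of Model 1. By (\ref{same}), $Y^*$ has the law of $Y$ given $x$, and in particular $\Cov(Y^*|x)\succeq I$. Write $\tilde Y-Y^*=u=u'+u''$, according to the two sums in (\ref{diff}). We bound the two quantities in Lemma \ref{tv}. All covariances below are conditional on $x$.

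Since $\Cov\zeta_l\preceq\alpha I$ and $\int\lambda_{l+1}=1/n$,
\begin{equation}\label{u1}
\E|u'|^2\le Cn\cdot\alpha m/n^2\le C/n .
\end{equation}
Integration by parts gives
$$
u_i''=-\sum_{l=i-2}^{i-1}\int q_i(s)\cdot dN_l(s),\qquad q_i(s):=\sqrt n\,(x_{s\wedge t_i}-x_{s\wedge t_{i-1}}),
$$
and $\sup_s|q_i(s)|\prec\sqrt m$. Hence $\Var u_i''\prec\alpha m/n\le1/n$. Also $\Cov(u''_i,u''_j)=0$ for $|i-j|\ge2$. Therefore
\begin{equation}\label{u2}
\E\|\Cov u''\|^2\le C/n .
\end{equation}
The vector $c_{il}:=\Cov(N_l,u_i'')$ vanishes unless $l\in\{i-2,i-1\}$. It depends only on the path of $x$ up to $t_i$, and $|c_{il}|\prec\alpha\sqrt m/n=n^{-3/2}$.

It remains to bound the projection of $u''$ on the observations. Let $b^\dagger$ be defined by (\ref{star}) with every $\mu_i^*$ replaced by zero, and let $O^\dagger$ be its observations. On $(t_{i-1},t_i]$, the difference $b^*-b^\dagger$ is constant and is a linear function of $O_1^*,\dots,O_{i-1}^*$. So, given $x$, the vectors $O^*$ and $O^\dagger$ determine each other through a triangular map. Moreover $\Cov O^\dagger\succeq I$, because $b^\dagger$ is independent of $(w,\eta)$. It follows that
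$$
\E\big|\E[u''|Y^*,x]\big|^2\le\E\big|\E[u''|O^\dagger,x]\big|^2\le\E\|\Cov(u'',O^\dagger)\|^2 .
$$

Given $x$, the vector $u''$ is independent of $(z,w,\eta)$. The variable $N_l$ enters $O_j^\dagger$ only if $j>l$, and then through $(1-1/n)^{j-1-l}(N_l\cdot x_j,\,N_l)$. Thus
$$
|\Cov(u''_i,O_j^\dagger)|^2\le2\sum_{l<j}\big((c_{il}\cdot x_j)^2+|c_{il}|^2\big).
$$
For $j>i$, the vector $x_j$ is standard normal and independent of $c_{il}$, so the mean is $O(n^{-3})$. For $j\in\{i-1,i\}$ it is $O(mn^{-3})$, and for smaller $j$ it is zero. Summing over $i$ and $j$,
\begin{equation}\label{u3}
\E\big|\E[u''|Y^*,x]\big|^2\le C/n .
\end{equation}

We have $\|\Cov u\|\le2\E[|u'|^2|x]+2\|\Cov u''\|$. Apply Lemma \ref{tv} to the $m$ rows, conditionally on $x$, and average over $x$. By (\ref{u1})--(\ref{u3}), the laws of the data in Models 0 and 1 are within total variation distance $C\sqrt{m/n}=C\delta$.

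\subsubsection*{Conclusion of the proof}

Choose $\epsilon\le1/4$ with $C\sqrt\epsilon\le1/4$, and put $m:=\min\{\lfloor r/2\rfloor,\lfloor\epsilon n\rfloor\}$. For large $n$ we have $m\ge\sqrt n$ and $\delta\asymp\varepsilon_{n,r}$. The test that compares $T$ with $3+\delta/4$ errs with probability at least $3/8$ under one of the two models. By (\ref{sep}), $P(|T-V|\ge\delta/8)\ge3/8-o(1)$ under that model. Theorem \ref{lower} is proved.

\subsection{Proof of Proposition \ref{spot}}

Take $B=\bar Z/\sqrt m$ with $m=2n$. This model satisfies (\ref{suff}), has feedback dimension zero, and has $V\ge2$ by (\ref{gam}). Given $x$, each row of $B_1$ is $\mathcal N(0,I/m)$ and is jointly Gaussian with its $n$ returns. Its projection on some subspace of dimension $m-n=m/2$ is therefore independent of the data.

The lower left block of $v_1$ is $m^{-1/2}B_1$. A noncentral chi-square variable is stochastically larger than the central one, so $\|T-v_1\|^2$ is stochastically larger than $m^{-2}\chi^2_{m^2/2}$. The median of this variable is bounded away from zero. The rows of $\int_0^1B_t\,dt$ are $\mathcal N(0,I/(3m))$, so the same argument applies to $\int_0^1v_t\,dt$. Appending coordinates and rescaling completes the proof.

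\section{Appendix B: two auxiliary lemmas}

A continuous $(\G_t)$-adapted process $U$, of the same format as $\sigma$, has \emph{size} $u$ on a block if, for all $t$ in that block, both $\|U_t\|_{(4)}$ and $n^{1/4}\|U_t-U_\ut\|_{(4)}$ have $L^8$ norm at most $u$. The first lemma is what removes $d$ from the bounds. The map $L$ in it may depend on the whole path of the coefficients.

\begin{Lemma}\label{key}
Suppose that (A.I)--(A.II) hold and $r\le n$. Let $U_1,U_2$ have sizes $u_1,u_2$ on block $a$, and let $U_3,U_4$ have sizes $u_3,u_4$ on block $b>a$. The following bounds hold with an absolute constant $C$.

(i) If $L$ is a $\G_1$-measurable random linear map from $d\times d$ matrices to a Euclidean space, then
$$
\|L\,e_a(U_1,U_2)\|_{L^2}\le Cu_1u_2\sqrt{\frac{1+r}k}\ \big\|\,\|L\|_{(4)}\big\|_{L^4}.
$$

(ii) We have
$$
\big\|\ip{e_a(U_1,U_2)}{e_b(U_3,U_4)}\big\|_{L^2}\le Cu_1u_2u_3u_4\frac{\sqrt{1+r}}k .
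$$
\end{Lemma}

\noindent{\em Proof.} By homogeneity, take all sizes equal to one.

(i) On the $i$-th sampling interval, write $\int U_1dW=f_i+z_i$ and $\int U_2dW=f_i'+z_i'$. Here $f_i,f_i'$ are driven by $W'$, and $z_i,z_i'$ by $W''$. By (\ref{rank}) and BDG, $f_i$ and $f_i'$ are $O(r^{1/4}n^{-1/2})$ in $L^8$. The matrix
$$
e':=\frac1h\sum_i\Big(f_if_i'^\top-\int_{t_{i-1}}^{t_i}U_1^{(1)}U_2^{(1)\top}dt\Big)
$$
is a sum of $k$ martingale differences, each $O(\sqrt r/k)$ in $L^4$. So $e'=O(\sqrt{r/k})$ in $L^4$, and $\|Le'\|\le\|L\|_{(4)}\|e'\|$ satisfies the required bound.

Given $\G_1$, the pairs $(z_i,z_i')$ are independent centered Gaussian vectors. Their covariance matrices $\Sigma_i=\Cov z_i$ and $\Sigma'_i=\Cov z_i'$ have Frobenius norms $O(1/n)$ in $L^4$. The difference $e_a(U_1,U_2)-e'$ is $h^{-1}$ times the sum of the conditionally independent centered matrices
$$
f_iz_i'^\top+z_if_i'^\top+\big(z_iz_i'^\top-\E[z_iz_i'^\top|\G_1]\big).
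$$
For every matrix $A$, Wick's formula and Cauchy--Schwarz give $\Var(z_i^\top Az_i'|\G_1)\le2\tr(A^\top\Sigma_iA\Sigma_i')$. The conditional covariance operator $\mathcal K_i$ of the $i$-th matrix therefore satisfies
$$
\mathcal K_i\preceq6\,(f_if_i^\top+\Sigma_i)\otimes(f_i'f_i'^\top+\Sigma_i').
$$
Consequently,
$$
\tr(L^\top L\,\mathcal K_i)\le6\|L\|_{(4)}^2\big(|f_i|^2+\|\Sigma_i\|\big)\big(|f'_i|^2+\|\Sigma_i'\|\big).
$$
The product of the last two factors is $O((1+r)/n^2)$ in $L^2$. Take expectations, sum over the $k$ values of $i$ and divide by $h^2$. This proves (i).

(ii) Put $A:=e_a(U_1,U_2)$, which is known at the start of block $b$. By the It\^o formula, $\ip A{e_b(U_3,U_4)}$ is the sum of
$$
\frac1h\int_{s_b}^{s_{b+1}}(U_{3,t}^\top A\rho_t)\cdot dW_t,\qquad\rho_t:=\int_\ut^tU_4\,dW,
$$
and of a symmetric term. By the It\^o isometry, it suffices to prove
\begin{equation}\label{last}
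\E|U_{3,t}^\top A\rho_t|^2\le C\,\frac{1+r}{nk}.
\end{equation}
Split $\rho_t=f_t+z_t$ as in (i), and put $\tilde U:=U_{3,t}-U_{3,\ut}$. Then
$$
U_{3,t}^\top A\rho_t=U_{3,\ut}^\top A\rho_t+\tilde U^\top Az_t+\tilde U^\top Af_t .
$$
Condition on $\F_\ut$ for the first term and on $\G_1\vee\F_\ut$ for the second. Their second moments are at most
$$
\int_\ut^t\E\|U_{3,\ut}^\top AU_{4,s}\|^2ds\qquad\text{and}\qquad\int_\ut^t\E\|\tilde U^\top AU_{4,s}\|^2ds .
$$
The map $A\mapsto U^\top AU'$ has Schatten $4$-norm $\|U\|_{(4)}\|U'\|_{(4)}$, so (i) bounds both as in (\ref{last}).

For the third term, the map $A\mapsto\tilde U^\top Af_t$ is $\G_1$-measurable. Its Schatten $4$-norm is $\|\tilde U\|_{(4)}|f_t|$, which is $O(n^{-1/4}r^{1/4}n^{-1/2})=O(n^{-1/2})$ in $L^4$. A last application of (i) gives (\ref{last}). \hfill$\square$

\begin{Lemma}\label{tv}
Let $Y,u\in\mathbb R^n$ be jointly Gaussian and centered, with $\Cov Y\succeq I$. The total variation distance between the laws of $m$ independent copies of $Y$ and $m$ independent copies of $Y+u$ is at most
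$$
2\sqrt m\,\Big(2\big(\E|\E[u|Y]|^2\big)^{1/2}+\|\Cov u\|\Big).
$$
\end{Lemma}

\noindent{\em Proof.} Let $\Sigma:=\Cov Y$ and $R:=\Sigma^{-1/2}\Cov(Y+u)\Sigma^{-1/2}-I$. If $\sqrt m\,\|R\|\le1/2$, the Kullback--Leibler divergence is
$$
\frac m2\big(\tr R-\log\det(I+R)\big)\le\frac m2\|R\|^2 .
$$
By Pinsker's inequality, the distance is then at most $2\sqrt m\,\|R\|$. In the other case this bound is trivial. Finally, $\Sigma\succeq I$ gives $\|R\|\le2\|\Cov(u,Y)\Sigma^{-1/2}\|+\|\Cov u\|$, and $\|\Cov(u,Y)\Sigma^{-1/2}\|^2=\E|\E[u|Y]|^2$. \hfill$\square$

\end{document}
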